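# Noise Averaging in Approximate Policy Iteration: A Characterization of KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate policy iteration is usually stabilized by a penalty, a constraint, clipping or normalization. With noisy advantage estimates this choice matters: KL regularization averages the noise over iterations, and a KL constraint does not. We determine exactly which updates average noise, among all continuous updates that are unaffected by duplicating actions. For some $\eta>0$, the update must multiply each action's probability by at most $\exp(\eta\widehat A)$, with equality precisely when the estimated advantage $\widehat A$ has zero variance under the policy. This condition is necessary on bandits and sufficient on all finite discounted MDPs. It excludes every trust region and every step size that depends on the current batch. Among $f$-divergence penalties, constraints and their combinations (with $f$ steep at zero), it leaves only the unconstrained KL penalty of mirror descent. If zero-mean periodic noise must also be tolerated, that update is the only one left in the whole class.

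## 1 Introduction

Approximate policy iteration (API) estimates the advantages of the current policy and then shifts probability toward the actions that look better. Practical algorithms limit this shift in many ways. TRPO and MPO constrain a KL divergence, mirror descent penalizes it, and the penalized form of PPO reverses its arguments. Other methods clip or normalize the advantages. With exact advantages, a very broad family of such updates converges (Kuba et al., 2022), so that setting says little about which to prefer.

Lazić et al. (2021) showed that noise separates two of them. On a two-armed bandit, the KL-constrained update has linear regret, while the KL-regularized update averages the errors. Their comparison leaves open what is responsible. Another divergence might work equally well. A penalty combined with a constraint might keep both the averaging and the safety of a trust region. We therefore ask:

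> *Which policy improvement steps average out the noise in the advantage estimates?*

We answer this for all continuous updates that are unaffected by duplicating actions. The update need not come from a divergence or from any optimization problem. The answer is a single inequality, which compares the update with the unnormalized exponential weight (Theorem 1). The same inequality decides the question for bandits and for general MDPs.

An update can fail in two ways. If its response to a rarely chosen action is not exponential, it has linear regret on a fixed two-armed problem. The second failure is harder to see. A KL penalty with a KL constraint added as a safeguard responds correctly to rare actions. Nevertheless, on a bandit with $n$ actions, unbiased noise can keep it away from the optimum for $n^{\Omega(1)}$ iterations. The penalty alone needs $O(\log n)$. The construction behind this gap is the main technical step of the paper.

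## 2 Preliminaries

We consider finite MDPs $(\mathcal X,\mathcal A,r,P,\gamma)$ with $|\mathcal A|\ge2$, rewards in $[0,1]$ and discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. We write $V_\pi$, $Q_\pi$ and $A_\pi=Q_\pi-V_\pi$ for the value, action-value and advantage functions, and $A_\pi(x,\pi')=\sum_a\pi'(a|x)A_\pi(x,a)$. A *bandit* has one state and $\gamma=0$, so that $Q_\pi=r$.

API starts from a policy $\pi_1$ with smallest entry $\pi_{\min}>0$. In iteration $k$ it receives $\widehat Q_k=Q_{\pi_k}+\xi_k$ and computes $\pi_{k+1}$. The noise is *unbiased of size $\sigma$* if $\|\xi_k\|_\infty\le\sigma$ and $\xi_k$ has mean zero given the past. Its distribution may depend on the past, and its coordinates may be dependent. The regret is
$$R_K=\max_x\ \mathbb E\sum_{k=1}^K\big(V_*(x)-V_{\pi_k}(x)\big).$$

**Definition 1.** An update *averages noise* if for all $\gamma\in[0,1)$ and $\sigma,\varepsilon>0$ there is a $C$ such that
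$$R_K\le\varepsilon K\qquad\text{whenever}\qquad K\ge C\log(|\mathcal X|/\pi_{\min}),$$
for every MDP with discount $\gamma$, every $\pi_1$ and every unbiased noise of size $\sigma$. It *averages noise on bandits* if this holds for bandits.

For a bandit with uniform $\pi_1$, this asks for $O(\log|\mathcal A|)$ iterations. That is what one gets by averaging the estimates and choosing the largest. Any dependence on $\gamma$, $\sigma$ and $\varepsilon$ is allowed. The update and its hyperparameters are held fixed, as in the lower bound of Lazić et al.

We next describe the class of updates. Fix a state, and let
$$\nu=\sum_a\pi(a)\,\delta_{\widehat Q(a)}$$
be the distribution of the estimate under the current policy. With $m(\nu)$ its mean, the estimated advantage of $a$ is $\widehat Q(a)-m(\nu)$.

Suppose that an update commutes with relabeling actions, and with splitting an action into copies that share its estimate. Merging actions with equal estimates shows that $\pi'(a)/\pi(a)$ then depends only on $\widehat Q(a)$ and $\nu$. We write
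$$\pi'(a)=\pi(a)\exp\ell\big(\widehat Q(a),\nu\big).\tag{1}$$
Let $\mathcal P_B$ be the probability measures on $[-B,B]$ with the weak topology, and let $\mathcal P=\bigcup_B\mathcal P_B$.

**Definition 2.** A *continuous rule* applies (1) in every state, with a function $\ell:\mathbb R\times\mathcal P\to\mathbb R$ such that

1. $\int e^{\ell(y,\nu)}\,\nu(dy)=1$;
2. $\ell$ is unchanged when $y$ and $\nu$ are shifted by the same constant;
3. $\ell$ is continuous on $[-B,B]\times\mathcal P_B$ for every $B$.

For $y$ outside the support of $\nu$, the value $\ell(y,\nu)$ describes an action of vanishing probability. We assume no monotonicity, convexity or differentiability.

The *KL-regularized update* maximizes $\langle p,\widehat Q\rangle-\eta^{-1}D_{\mathrm{KL}}(p\|\pi)$ over distributions $p$. It is the continuous rule with $\ell(y,\nu)=\eta y-\log\int e^{\eta z}\nu(dz)$. Pure constraints are discontinuous where the estimates tie, and we treat them directly in Section 5.

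## 3 Related work

### 3.1 Constrained policy updates

KL constraints are used by TRPO (Schulman et al., 2015) and MPO (Abdolmaleki et al., 2018). PPO replaces the constraint by clipping or by a penalty (Schulman et al., 2017). Belousov and Peters (2018) derive the updates for general $f$-divergences.

The closest work is Lazić et al. (2021), which proves linear regret for exact TRPO on a Gaussian two-armed bandit. Related biases are known for sign-based and clipped stochastic gradients (Karimireddy et al., 2019; Koloskova et al., 2023). Each of these results concerns a particular algorithm.

### 3.2 Regularized policy updates

Regret bounds for KL-regularized policy iteration with tuned step sizes go back to Even-Dar et al. (2009) and Politex (Abbasi-Yadkori et al., 2019). Azar et al. (2012) and Vieillard et al. (2020) prove that KL regularization averages errors in value iteration. Tsitsiklis (2002) proves convergence of policies that are greedy for averaged Monte Carlo estimates. For exact values, Agarwal et al. (2021) handle arbitrary step sizes by charging the movement of the policy to its gain in value. Our sufficiency proof combines the ideas of these last two papers. Our contribution is to identify all the updates that share the averaging property.

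Updates that depend on how actions are represented lie outside our class. One example is softmax policy gradient, which converges on bandits at any constant step size (Mei et al., 2024).

### 3.3 Selection dynamics

Samuelson and Zhang (1992) and Hofbauer and Weibull (1996) study which evolutionary dynamics eliminate dominated strategies. Börgers et al. (2004) characterize learning rules by their expected one-step improvement. Ecologists test whether a species persists in a fluctuating environment by its growth rate when rare (Chesson, 1994). Lemma 1 below is an argument of that kind. That test alone does not settle our question, as Lemma 2 shows.

## 4 Convergence and regret

**Theorem 1.** *For a continuous rule, the following are equivalent.*

*(a) The rule averages noise.*

*(b) The rule averages noise on bandits.*

*(c) There is an $\eta>0$ such that, for all $y\in\mathbb R$ and $\nu\in\mathcal P$,*
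$$\ell(y,\nu)\le\eta\,\big(y-m(\nu)\big),\quad\text{with equality if and only if $\nu$ is a point mass.}\tag{2}$$

Proofs for this section are in the supplementary material. It is convenient to name the two parts of (2):
$$g(y)=\ell(y,\delta_0),\qquad u(y,\nu)=\eta\big(y-m(\nu)\big)-\ell(y,\nu).$$
The *response* $g(y)$ is the change in log-probability of a rare action whose estimate exceeds the common estimate of all other actions by $y$. We call $u$ the *slack*. Condition (2) says that $g(y)=\eta y$, and that the slack is positive whenever the estimates vary under the policy.

The first requirement is visible with two arms. We state it for general updates, for use in Section 5.

**Lemma 1 (Linear regret).** *Consider a two-armed update that moves the probability of arm 1 from $p\in(0,1)$ to $p'\in(0,1)$, as a function of $p$ and $y=\widehat Q(1)-\widehat Q(0)$. Let $I\ni0$ be an open interval. Suppose that for each $y\in I$, $\log(p'/p)$ is bounded in $p$ and tends to $g(y)$ as $p\to0$, where $g(0)=0$.*

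*Unless $g(y)=\eta y$ on $I$ for some $\eta\ge0$, there are a two-armed bandit, an initial policy and bounded i.i.d. zero-mean noise with $\liminf_K R_K/K>0$.*

Intuitively, the update ranks a rare arm by $\mathbb E g(Y)$ when it should use the mean $\mathbb EY$ of the estimated gap. The second requirement needs many arms.

**Lemma 2 (Nonpositive slack).** *Let a continuous rule have $g(y)=\eta y$ with $\eta>0$. Suppose that $u(y,\nu)\le0$ for some $y$ and some $\nu$ that is not a point mass. Then the rule does not average noise on bandits.*

*If $u(y,\nu)<0$, there are $c,\sigma>0$ with the following property. For arbitrarily large $K$, some bandit, initial policy and unbiased noise of size $\sigma$ satisfy*
$$K\ge\pi_{\min}^{-c}\qquad\text{and}\qquad R_K\ge cK.$$

The proof builds a relay. A large block of suboptimal actions holds almost all the probability. Independent noise within the block creates positive slack, which we use to hold down the optimal action. This lasts only for a time logarithmic in the size of the block, because probability concentrates on a few lucky members.

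Under (2), the variation that holds down the optimal action imposes positive slack on every other action too. A point of nonpositive slack removes this obstacle. Fresh blocks can wait there and take over one after another.

For sufficiency, we show that regret is at most the accumulated slack plus a logarithmic term. We then show that slack shared by all actions makes the current policy better than the average of its recent predecessors, up to noise. Values are bounded, so the average slack must be small.

KL regularization is not the only rule satisfying (2). Another is
$$\pi'(a)=\pi(a)\,\frac{e^{\eta\widehat A(a)}}{1+c\,e^{\eta\widehat A(a)}},$$
where $c\ge0$ normalizes $\pi'$. By Jensen's inequality, $c=0$ exactly when $\nu$ is a point mass. This freedom disappears when errors can be correlated across iterations, as happens when critics share data or parameters.

**Theorem 2 (Uniqueness).** *Let a continuous rule average noise. If it is not a KL-regularized update, then it has linear regret on some bandit, from some initial policy, under periodic noise that sums to zero over each period.*

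The KL-regularized update does tolerate such noise on bandits, since its log-odds between $a$ and $b$ equal $\eta K(r(a)-r(b))+O(1)$. It is therefore the only continuous rule that averages both kinds of noise on bandits.

## 5 Consequences for practical algorithms

**Pure constraints.** Maximizing the expected advantage over a fixed neighborhood of $\pi$ is unaffected by positive rescaling of the estimates. So is dividing advantages by their standard deviation. On two arms, such an update sees only the sign of the estimated gap.

Let the gap be uniform on $\{2,-1\}$ in one problem and on $\{1,-2\}$ in another. The policies have the same distribution in both, while the true gaps are $\pm1/2$. The two regrets therefore sum to $K/2$, and the update does not average noise. This is the familiar sign bias. Theorem 1 shows that softening the constraint does not restore averaging.

**Corollary 1 (No trust region).** *If a continuous rule averages noise, the total variation distance between $\pi$ and $\pi'$ has supremum $1$ over its inputs.*

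*Proof.* Give an arm of probability $p$ the estimate $y$, and the other arm the estimate $0$. By (2), the other arm keeps probability at most $e^{-\eta py}$. Let $y\to\infty$ and then $p\to0$. ∎

**Adaptive step sizes.** Many updates keep the exponential form but choose the step from the current batch, for example as $1/(\mathrm{std}(\nu)+\epsilon)$.

**Corollary 2.** *Let $\beta(\nu)$ be shift invariant and continuous on each $\mathcal P_B$. The rule $\pi'\propto\pi\exp(\beta(\nu)\widehat Q)$ averages noise if and only if $\beta$ is a positive constant. If $\beta(\delta_0)>0$ and $\beta$ is not constant, the polynomial lower bound of Lemma 2 applies.*

*Proof.* The response is $g(y)=\eta y$ with $\eta=\beta(\delta_0)$. The slack is affine in $y$ with slope $\eta-\beta(\nu)$, so it takes negative values unless $\beta(\nu)=\eta$. Apply Theorem 1 and Lemma 2. ∎

**Penalties, with or without constraints.** Let $f$ be strictly convex and continuously differentiable on $(0,\infty)$, with $f(1)=f'(1)=0$ and $f'(0+)=-\infty$. The last condition keeps penalized policies positive, as softmax policies are. With $D_f(p\|\pi)=\sum_a\pi(a)f(p(a)/\pi(a))$, consider
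$$\pi'\in\arg\max_p\ \langle p,\widehat Q\rangle-\lambda D_f(p\|\pi)\quad\text{s.t.}\quad D_f(p\|\pi)\le\Gamma,\tag{3}$$
where $\lambda\ge0$ and $0<\Gamma\le\infty$.

**Corollary 3.** *Update (3) averages noise if and only if $\lambda>0$, $\Gamma=\infty$, and $D_f(p\|\pi)$ is a positive multiple of $D_{\mathrm{KL}}(p\|\pi)$.*

The proof is in the supplementary material. In particular, the direction of the divergence matters. The penalty $\lambda D_{\mathrm{KL}}(\pi\|p)$ used by PPO has response $g(y)=-\log(1-y/\lambda)$ for $y<\lambda$. By Lemma 1, for every fixed $\lambda$ it has linear regret on some two-armed bandit. Turning TRPO's constraint into a penalty is therefore not enough. Clipping advantages before exponentiating them fails by the same lemma.

## 6 Discussion

Averaging unbiased noise forces an update to agree with KL regularization near deterministic policies, and to stay below the same exponential weight everywhere else. Averaging periodic noise as well forces exact agreement.

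These results have a definite scope. They concern fixed hyperparameters, and do not exclude reducing a rule's bias by shrinking its steps or enlarging its batches. The noise size in Lemma 2 depends on the rule, and a safeguard that is never triggered does no harm. We assume unbiased estimates for all actions, so exploration and approximation error are separate issues.

Updates with additional memory are also outside our class, and this suggests a remedy. Suppose the step size is computed from earlier batches only and kept between two positive constants. On a bandit, the log-odds are then a drift of the correct sign plus a martingale with bounded increments, and the policy converges. The failure in Corollary 2 comes from letting one noisy batch choose both the direction and the length of the step.

# Supplementary material

## A Proof of Lemma 1

We first find a random variable $Y$, taking at most two values in $I$, with $|\mathbb EY|\le1$ and $\mathbb EY\cdot\mathbb Eg(Y)<0$.

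If $g(y)/y$ is not constant on $I\setminus\{0\}$, it differs at some pair $y_-<0<y_+$. The zero-mean distribution on this pair has
$$\mathbb Eg(Y)=\frac{y_+|y_-|}{y_++|y_-|}\Big(\frac{g(y_+)}{y_+}-\frac{g(y_-)}{y_-}\Big)\ne0.$$
A small change of the weights gives $\mathbb EY$ the opposite sign. If $g(y)/y$ is a negative constant, take $Y$ to be a small positive constant.

Choose rewards with $r(1)-r(0)=\mathbb EY$. Let $\widehat Q_k(0)=r(0)$ and $\widehat Q_k(1)=r(0)+Y_k$, for independent copies $Y_k$ of $Y$. Put $p_k=\pi_k(1)$ and $\mu=|\mathbb Eg(Y)|/2$. Choose $\alpha\in(0,1/2)$ so that $|\log(p'/p)-g(y)|\le\mu$ for $p\le\alpha$ and each value $y$ of $Y$.

Suppose that $\mathbb EY>0>\mathbb Eg(Y)$. The random walk with increments $g(Y_k)+\mu$ has negative drift, so its supremum is almost surely finite. It bounds $\log(p_k/p_1)$ from above until $p_k$ exceeds $\alpha$. For small enough $p_1$, with probability at least $1/2$ we thus have $p_k\le\alpha$ for all $k$. Arm 1 is optimal, so the regret is linear.

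Suppose that $\mathbb EY<0<\mathbb Eg(Y)$, and let $\Lambda$ bound $|\log(p'/p)|$ for the values of $Y$. Then
$$\log\frac1{p_1}\ge\mathbb E\log\frac{p_{K+1}}{p_1}\ge\mu K-(\mu+\Lambda)\sum_{k=1}^K\mathbb P(p_k>\alpha).$$
The last sum therefore grows linearly. Arm 1 is suboptimal, so the regret is again linear. ∎

## B Proof of Lemma 2

By shifting, assume $m(\nu)=0$. Write $y_\uparrow$ for the given point, with $u(y_\uparrow,\nu)=-2\kappa'\le0$. There is also a point $y_\downarrow$ with $u(y_\downarrow,\nu)=2\kappa>0$. Otherwise we would have $1=\int e^{\ell(y,\nu)}\nu(dy)\ge\int e^{\eta y}\nu(dy)>1$.

Let $\nu^p=p\delta_1+(1-p)\delta_0$ and $\varphi(p)=\ell(1,\nu^p)-\ell(0,\nu^p)$. This function is continuous, and $\varphi(0)=\varphi(1)=\eta$. If $\varphi(p)=0$ for some $p$, then on the noiseless bandit with rewards $1$ and $0$ the policy $(p,1-p)$ never moves, and both conclusions follow. So assume $\varphi\ge2c_0>0$ on $[0,1]$.

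### The instance

The following constants depend only on the rule:
$$\Delta=\min\Big\{1,\frac{\kappa}{2\eta}\Big\},\qquad B=3+\max\{|y|:y\in\operatorname{supp}\nu\cup\{y_\uparrow,y_\downarrow\}\},\qquad\Lambda=\max_{[-B,B]\times\mathcal P_B}|\ell|.$$
There are $G$ epochs of $T$ rounds each, and $K=GT$. Set $\theta=0$ if $\kappa'>0$, and $\theta=\Delta/(2G)$ if $\kappa'=0$. Define
$$v=\tfrac12\min\{\kappa/2,\ \kappa'+\eta\theta,\ 1\}>0,\qquad D=vT/20,\qquad M=\lceil e^{(4\Lambda+1)T}\rceil.$$
Below, "large" means larger than a constant that depends only on the rule and on $v$. We fix a large threshold $z_0$ and then take $T$ large. Our final choices will satisfy $G+2\le e^{D/2}$.

The bandit has $n=M\lceil e^{3D}\rceil$ actions, divided into blocks $0,1,\dots,G$ and $*$. Every block other than $0$ has $M$ actions. Block $0$ has the rest, which is at least $M$. Rewards are $r_b=b\theta\le\Delta/2$ in block $b\in\{0,\dots,G\}$, and $r_*=\Delta$. The initial policy is uniform, so
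$$\log(1/\pi_{\min})=\log n\le(4\Lambda+2)T.\tag{4}$$
Let $Y_b$ be the logarithm of the total probability of block $b$. Initially $Y_b\in[-3D-1,-3D]$ for $b\ne0$.

### The noise

During epoch $i\in\{1,\dots,G\}$, blocks $i-1$ and $i$ are *active* and the others are *idle*. Put $Z=Y_i-Y_{i-1}$. In each round, give the blocks the following signs:

- $s_b=-1$ for $b<i$ and for $b=*$;
- $s_i=+1$;
- for $b>i$, $s_b=+1$ if $Y_b\le-3D$, and $s_b=-1$ otherwise.

Let $y_b=y_\uparrow$ if $s_b=+1$, and $y_b=y_\downarrow$ otherwise. Then toss a fair coin.

If $|Z|>z_0$, the round is *regular*. The more probable active block $j$ is the *leader*, and the estimates are as follows.

| | Heads | Tails |
|---|---|---|
| Each action of block $j$ | $r_j$ plus its own independent draw from $\nu$ | $r_j$ |
| Each action of a block $b\ne j$ | $r_j+y_b$ | $2r_b-r_j-y_b$ |

If $|Z|\le z_0$, the round is a *crossing round*. Actions of block $i$ receive $r_{i-1}+1$ on heads and $2r_i-r_{i-1}-1$ on tails. All other actions receive their true rewards.

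In both cases the estimates are conditionally unbiased and lie in $[-B,B]$. The noise therefore has size $\sigma=B+1$, whatever $G$ and $T$ are.

Write $\mathrm dY_b$ and $\mathrm dZ$ for the changes in one round, so that $|\mathrm dY_b|\le\Lambda$ and $|\mathrm dZ|\le2\Lambda$. Let $\tau$ be the first round at whose start some idle block has $Y_b>-D$, with $\tau=K+1$ if there is none. Before $\tau$, the idle blocks have total probability at most $e^{-D/2}$.

### Step 1: Drift

We claim that in every regular round before $\tau$, conditionally on the past,
$$\mathbb E[s_b\,\mathrm dY_b]\ge v\ \text{ for every idle }b,\qquad\mathbb E[\mathrm dZ]\ge v.\tag{5}$$

Actions within a block receive different estimates only while it leads, which happens in at most $2T$ rounds. Each action therefore holds at most a fraction $e^{4\Lambda T}/M\le e^{-T}$ of its block's probability.

On heads, weight the leader's draws by these fractions. The resulting empirical distribution function has variance at most $e^{-T}$ at every point. Hence the empirical distribution has expected Wasserstein distance $W_1$ at most $2Be^{-T/2}$ from $\nu$.

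The probability outside the leader is at most $e^{-z_0}+e^{-D/2}$. So the distribution passed to the rule, shifted by $-r_j$, is arbitrarily close in expected $W_1$ distance to $\nu$ on heads and to $\delta_0$ on tails. The function $\ell$ is bounded and uniformly continuous on the compact set $[-B,B]\times\mathcal P_B$, where $W_1$ metrizes $\mathcal P_B$. Thus for large $z_0$ and $T$, and every $b\ne j$, $\mathbb E[\mathrm dY_b]$ is within $v/2$ of
$$\tfrac12\ell(y_b,\nu)+\tfrac12\eta(2r_b-2r_j-y_b)=\eta(r_b-r_j)-\tfrac12u(y_b,\nu).$$

If $s_b=-1$, this is at most $\eta\Delta-\kappa\le-2v$. If $s_b=+1$, then $b>j$ and it is at least $\eta\theta+\kappa'\ge2v$. The leader has probability at least $1-e^\Lambda(e^{-z_0}+e^{-D/2})$ both before and after the round, so $|\mathrm dY_j|\le v/2$. This proves (5).

In a crossing round before $\tau$, on heads, the distribution passed to the rule and shifted by $-r_{i-1}$ is within total variation $e^{-D/2}$ of some $\nu^p$. For large $T$, heads therefore gives $\mathrm dZ\ge c_0$.

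### Step 2: Crossing rounds are rare

Fix an epoch, and consider only its rounds before $\tau$. By Step 1, in each such round $Z$ rises by at least $c_1=\min\{c_0,v/2\}$ with conditional probability at least $q=\min\{1/2,v/(4\Lambda)\}$.

Let $\mu=v/(2\Lambda^2)$. In regular rounds, Hoeffding's lemma gives
$$\mathbb Ee^{-\mu\,\mathrm dZ}\le e^{-\mu v+2\mu^2\Lambda^2}=1.$$
By optional stopping, once $Z\ge z_0+1/\mu$, the probability of another crossing round is at most $1/e$.

Set $L=\lceil(2z_0+1/\mu)/c_1\rceil$. From any crossing round, $L$ consecutive rises bring $Z$ to at least $z_0+1/\mu$. So with conditional probability at least $q^L/2$, there are at most $L$ crossing rounds from that one onward. Reaching $\tau$ or the end of the epoch only helps. It follows that the epoch has more than $hL$ crossing rounds with probability at most $(1-q^L/2)^h$, for every integer $h\ge0$.

Let $\epsilon=v/(80(2\Lambda+v))$. Outside an event of probability $Ge^{-c_2T}$, every epoch has at most $\epsilon T$ crossing rounds before $\tau$. Here $c_2>0$ depends only on the rule and on $v$.

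### Step 3: Concentration

A window of $t$ consecutive rounds before $\tau$ then contains at most $\epsilon(2T+t)$ crossing rounds. Consider either $s_b\,\mathrm dY_b$ for a block that is idle throughout the window, or $\mathrm dZ$ for a window inside one epoch. By (5), the conditional means of these increments sum to at least
$$vt-(2\Lambda+v)\,\epsilon\,(2T+t)\ge\tfrac34vt-\tfrac12D.$$

Apply the Azuma–Hoeffding inequality to the centered increments, stopped at $\tau$. Their sum is below $-(vt/4+D/2)$ with probability at most
$$\exp\Big(-\frac{(vt/4+D/2)^2}{8t\Lambda^2}\Big)\le\exp\Big(-\frac{vD}{16\Lambda^2}\Big).$$
Take a union bound over processes and windows, and reduce $c_2$ if necessary. With probability at least $1-5G^3T^2e^{-c_2T}$, all such windows satisfy
$$\sum s_b\,\mathrm dY_b\ge\tfrac12vt-D,\qquad\sum\mathrm dZ\ge\tfrac12vt-D.\tag{6}$$

### Step 4: The relay lasts for all $K$ rounds

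Assume (6). The following bounds hold up to and including the start of round $\min\{\tau,K\}$.

A block that has not yet been active stays in $[-5D,-D]$. Indeed, it is within $\Lambda+1$ of $-3D$ initially and after each passage across that level. Until the next passage, its sign is constant and points back toward the level. By (6), it moves at most a further $D$ away, and $\Lambda+1\le D$ for large $T$.

Epoch $i$ therefore starts with $Z\ge Y_i\ge-5D$. If all its rounds precede $\tau$, it ends with
$$Z\ge-5D+vT/2-D=4D.$$
So block $i-1$ becomes idle with $Y_{i-1}\le-4D$, and by (6) it stays at or below $-3D$. Likewise, $Y_*\le-2D$ throughout.

No idle block exceeds $-D$, and hence $\tau=K+1$. In every round the optimal block has probability at most $1/2$, and all other actions lose at least $\Delta/2$. Provided that $5G^3T^2e^{-c_2T}\le1/2$, we obtain
$$R_K\ge\Delta K/8.$$

For any fixed $G$, all the requirements hold once $T$ is large enough. By (4), $K/\log(1/\pi_{\min})\ge G/(4\Lambda+2)$. Since $G$ is arbitrary while $\Delta$, $\Lambda$ and $\sigma$ are fixed, the rule does not average noise on bandits.

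If $\kappa'>0$, then $v$ and $c_2$ do not depend on $G$. We may take $G=\lceil e^{c_3T}\rceil$ with $0<c_3<\min\{c_2/3,\,v/40\}$. Then (4) gives $K\ge n^{c_3/(4\Lambda+2)}$, which proves the second claim. ∎

## C Proof of Theorem 1

Clearly (a) implies (b).

**(b) implies (c).** On two arms, a continuous rule has $\log(p'/p)=\ell(y,p\delta_y+(1-p)\delta_0)$. Lemma 1 applies with $I=\mathbb R$ and gives $g(y)=\eta y$ with $\eta\ge0$.

Suppose that $\eta=0$, and consider the noiseless bandit with rewards $1$ and $0$. Given $C$, choose $\alpha<1/2$ so that the optimal arm's log-probability grows by at most $1/(3C)$ per round while its probability is at most $\alpha$. If its initial probability $p_1$ is small enough, it stays below $\alpha$ for $K=\lceil C\log(1/p_1)\rceil$ rounds. Then $R_K\ge K/2$, contradicting (b).

Thus $\eta>0$. Shift invariance gives equality in (2) at all point masses, and Lemma 2 gives strict inequality elsewhere.

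**(c) implies (a).** All estimates lie in $[-B,B]$, where now $B=H+\sigma$. On $\mathcal P_B$, define the continuous functions
$$\underline u(\nu)=\min_{|y|\le B}u(y,\nu),\qquad\overline u(\nu)=\max_{|y|\le B}u(y,\nu),$$
and let $U=\max\overline u$. Fix $\varepsilon_0>0$. The compact set $\{\overline u\ge\varepsilon_0\}$ contains no point mass, so $\underline u$ is bounded away from zero on it. Hence there is a $\rho$, depending only on the rule, $B$ and $\varepsilon_0$, such that
$$0\le\underline u\le\overline u\le\varepsilon_0+\rho\,\underline u.\tag{7}$$

Write $V_k=V_{\pi_k}$ and $A_k=A_{\pi_k}$. Let $u_k(x,a)$ and $d_k(x)$ be the values of $u$ and $\underline u$ in iteration $k$. Let
$$\zeta_k(x,a)=\xi_k(x,a)-\sum_b\pi_k(b|x)\xi_k(x,b),$$
which is a martingale difference bounded by $2\sigma$. By the definition of the slack,
$$\eta(A_k+\zeta_k)=\log\pi_{k+1}-\log\pi_k+u_k.\tag{8}$$
We also use the performance difference identity
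$$V_\pi-V_k=(I-\gamma P_\pi)^{-1}A_k(\cdot,\pi).\tag{9}$$
The matrix in (9) is entrywise at least the identity, and its rows sum to $H$.

*Regret is bounded by slack.* Sum (8) over $k$, take expectations, and average the actions under an optimal policy. By (7) and (9),
$$R_K\le\frac H\eta\Big(\log\frac1{\pi_{\min}}+\varepsilon_0K+\rho\max_x\mathbb E\sum_{k=1}^Kd_k(x)\Big).\tag{10}$$

*Slack is bounded by improvement.* Fix a window length $L$, and put $N_i=\|\sum_{j=i}^{i+L-1}\zeta_j\|_\infty$. Sum (8) over this window, and average the actions under $\pi_{i+L}$. The logarithms telescope to $D_{\mathrm{KL}}(\pi_{i+L}\|\pi_i)\ge0$. So in every state,
$$\eta\sum_{j=i}^{i+L-1}A_j(x,\pi_{i+L})\ge\sum_{j=i}^{i+L-1}d_j(x)-\eta N_i.$$
Since $d_j\ge0$, applying (9) gives
$$\sum_{j=i}^{i+L-1}d_j(x)\le\eta\sum_{j=i}^{i+L-1}\big(V_{i+L}(x)-V_j(x)\big)+\eta HN_i.\tag{11}$$

Sum (11) over $i=1,\dots,K$. On the left, each $j$ with $L\le j\le K$ appears $L$ times. On the right, the value differences telescope to at most $L^2H$. With $\iota=\log(2|\mathcal X||\mathcal A|)$, the sub-Gaussian maximal inequality gives $\mathbb EN_i\le2\sigma\sqrt{2L\iota}$. Bounding the first $L$ terms $d_j$ by $U$, we obtain
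$$\mathbb E\sum_{k=1}^Kd_k(x)\le L(U+\eta H)+2\eta\sigma HK\sqrt{2\iota/L}.$$
Substituting into (10) yields
$$\frac{R_K}K\le\frac H\eta\left(\varepsilon_0+2\rho\eta\sigma H\sqrt{\frac{2\iota}L}+\frac{\log(1/\pi_{\min})+\rho L(U+\eta H)}K\right).$$

Choose $\varepsilon_0=\eta\varepsilon/(3H)$, which fixes $\rho$. Choose $L=\lceil C_1\iota\rceil$, with $C_1$ large enough that the second term contributes at most $\varepsilon/3$. Since $1\le\iota\le2\log(|\mathcal X|/\pi_{\min})$, the third term contributes at most $\varepsilon/3$ once $K\ge C\log(|\mathcal X|/\pi_{\min})$. The constants $C_1$ and $C$ depend only on the rule, $\gamma$, $\sigma$ and $\varepsilon$. ∎

## D Proof of Theorem 2

Write $F(\pi,z)$ for the update of a positive bandit policy $\pi$ with estimate vector $z$. By Theorem 1, the rule satisfies (2).

*Every positive policy $p$ is reachable from $\pi$ in one step.* Consider the two continuous maps
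$$z\mapsto F(\pi,z)-p\qquad\text{and}\qquad z\mapsto(\pi(a)z(a))_a,$$
from $\{z:\langle\pi,z\rangle=0\}$ to the space of vectors with sum zero. The second is a linear isomorphism.

On a sufficiently large sphere, the smallest coordinate $z(a)$ is so negative that, by (2),
$$F(\pi,z)(a)\le e^{\eta z(a)}<\min_bp(b).$$
Both maps are then negative in coordinate $a$, so the straight-line homotopy between them has no zero on the sphere. By homotopy invariance of the Brouwer degree, the first map has a zero inside it.

*Updates add.* Assume that no bandit as in the theorem exists. We claim that if $z_1,\dots,z_h$ lead a positive policy back to itself, their sum is a constant vector.

Suppose otherwise. Append zero vectors, which leave the policy unchanged, until the coordinates of the average vector differ by at most $1$. Add a common constant to all the vectors so that their average $r$ lies in $[0,1]^{\mathcal A}$. Repeating this sequence gives estimates of a nonconstant reward vector $r$ with periodic zero-sum noise. The policies are periodic and positive, so the regret is linear. This contradicts the assumption and proves the claim.

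Given $\pi$, $z$ and $z'$, let $p=F(F(\pi,z),z')$. Choose $z''$ with $F(\pi,z'')=p$, and $z^\circ$ with $F(p,z^\circ)=\pi$. By the claim, both $z+z'+z^\circ$ and $z''+z^\circ$ are constant vectors. Shift invariance gives
$$F(F(\pi,z),z')=F(\pi,z+z').\tag{12}$$

*The rule is exponential.* Take $y\in\mathbb R$ and $\nu=\sum_{a=1}^nq_a\delta_{y_a}$ with all $q_a>0$. Add an action $0$, and set
$$\pi=(\epsilon,(1-\epsilon)q),\qquad z=(y,0,\dots,0),\qquad z'=(0,y_1,\dots,y_n).$$
Compare the change in the log-probability of action $0$ on the two sides of (12), and let $\epsilon\to0$. By continuity,
$$\eta y+\ell(0,\nu)=\ell(y,\nu).$$
Normalization determines $\ell(0,\nu)$, so the rule is the KL-regularized update. ∎

## E Proof of Corollary 3

The unconstrained KL penalty satisfies (2) by Jensen's inequality, so it averages noise. If $\lambda=0$, the sign argument of Section 5 shows that (3) does not. It remains to consider an update (3) with $\lambda>0$ that averages noise.

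On two arms, the unconstrained maximizer is interior and satisfies
$$f'\Big(\frac{p'}p\Big)-f'\Big(\frac{1-p'}{1-p}\Big)=\frac y\lambda.$$
Let $I=(-\infty,\lambda f'(\infty))$ and $t(y)=(f')^{-1}(y/\lambda)$. This is an increasing bijection from $I$ to $(0,\infty)$.

The two values of $f'$ above have opposite signs or both vanish. So for $y\in I$, the ratio $p'/p$ lies between $1$ and $t(y)$. As $p\to0$, it follows that $(1-p')/(1-p)\to1$, that $p'/p\to t(y)$, and that the divergence tends to zero. The constrained maximizer lies between $p$ and the unconstrained one, and equals the latter for small $p$.

Lemma 1 therefore applies with $g=\log t$. It gives $t(y)=e^{\eta y}$, where $\eta>0$ because $t$ is strictly increasing. Thus $f'(s)=(\log s)/(\lambda\eta)$ for all $s>0$, and $\lambda D_f=\eta^{-1}D_{\mathrm{KL}}$.

By the Lagrange conditions, (3) now reads $\pi'\propto\pi\exp(\beta(\nu)\widehat Q)$. Here $\beta(\nu)$ is the largest $\beta\in[0,\eta]$ for which this policy satisfies the constraint. Its divergence from $\pi$ is jointly continuous in $(\beta,\nu)\in[0,\eta]\times\mathcal P_B$. That divergence vanishes for point masses and is strictly increasing in $\beta$ otherwise. Hence $\beta(\cdot)$ is continuous, with $\beta(\delta_0)=\eta$.

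Suppose that $\Gamma<\infty$. Give an arm of probability $p$ an estimate tending to infinity. The KL divergence of the unconstrained update tends to $\log(1/p)$, which violates the constraint for small $p$. So $\beta$ is not constant, contradicting Corollary 2. Therefore $\Gamma=\infty$. ∎
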